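# Robust image smoothing without new extremes: minimax rates and percolation

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust taut string preserves order and never has more local extremes than the data. We ask how accurate a smoother with these two properties can be on a grid of $N^d$ points. The minimax rate is determined for the uniform norm, Hölder functions of order $\beta\le1$, and a class of independent errors with median zero that includes the noiseless case. On the line, and in the plane with four neighbours per pixel, it is the unrestricted rate. With six neighbours it is $(\log N/N)^{3\beta/(4\beta+3)}$, which is polynomially slower. With eight neighbours, and in every dimension $d\ge3$, no such smoother is uniformly consistent. The rates are governed by site percolation, and we prove a corresponding reduction for graphs with bounded doubling constant. An automatic procedure based on signs attains the rates and can be made resistant to patches of outliers.

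## 1 Regression and modality in several dimensions

Suppose that observations

$$y(x)=f(x)+\varepsilon(x),\qquad x\in V, \tag{1}$$

are given at the $n\ge2$ vertices of a connected graph, for instance the pixels of an image. For $P\subset V$ let $\partial P$ be the set of vertices outside $P$ that have a neighbour in $P$. A *local maximum* of $y$ is a non-empty connected set $P$ on which $y$ is constant and larger than at every point of $\partial P$. We write $k_+(y)$ for the number of local maxima and $k_-(y)=k_+(-y)$ for the number of local minima.

When the graph is a line, these numbers can be controlled by the taut string method (Davies and Kovac, 2001). Kovac (2003) obtained resistance to patches of outliers by minimizing

$$\sum_x|y(x)-z(x)|+\lambda\sum_{x\sim x'}|z(x)-z(x')|; \tag{2}$$

see also Dümbgen and Kovac (2009). On a line the largest minimizer $Ty$ satisfies, for all data,

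$$y\le y'\ \Longrightarrow\ Ty\le Ty', \tag{3}$$

$$k_+(Ty)\le k_+(y),\qquad k_-(Ty)\le k_-(y). \tag{4}$$

Property (3) follows from submodularity (Topkis, 1978). Property (4) holds because each local maximum of a minimizer contains an observation at or above its level, and likewise for minima. We call any measurable map $T:\mathbb R^V\to\mathbb R^V$ satisfying (3) and (4) a *conservative smoother*.

Property (3) is shared by median filters and by kernel estimators with non-negative weights. Property (4) is the least that control of modality can mean. A method that promises not to exceed the modality of $f$, for every $f$ and every noise with median zero, must satisfy it, since the noise may vanish. By itself (4) has little force, because any method can be made to satisfy it by returning the data whenever it would fail.

In the plane the familiar methods lose property (4). Gaussian smoothing can create maxima (Lifshitz and Pizer, 1990). Total variation methods extend to graphs (Kovac and Smith, 2011; Chatterjee and Ghoshal, 2026), but they remove the thin handle of a dumbbell and leave two peaks. Mathematical morphology supplies operators that create no extremes, notably reconstructions (Vincent, 1993) and levelings (Meyer, 2004). This raises a statistical question.

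**Problem 1** How accurately can a conservative smoother recover $f$?

Let dist be the path distance, $B(x,r)$ the closed ball and $\|\cdot\|$ the uniform norm. Fix $A>0$, $0<\beta\le1$ and $0<\kappa<1/2$. For a scale $N$, let $\mathcal F$ consist of the functions with

$$|f(x)-f(x')|\le\omega(\operatorname{dist}(x,x')),\qquad \omega(r)=A(r/N)^\beta .$$

The errors are independent, need not be identically distributed, and satisfy

$$\max\{\mathbb P(\varepsilon(x)\ge s),\ \mathbb P(\varepsilon(x)\le-s)\}\le\tfrac12-\kappa s,\qquad 0<s\le1. \tag{5}$$

For suitable $\kappa$ this covers Gaussian and Cauchy noise. It always covers $\varepsilon=0$. Put

$$R(T,\delta)=\sup\ \mathbb P(\|Ty-f\|>\delta),$$

where the supremum is over $f\in\mathcal F$ and all errors satisfying (5).

A *grid* has vertex set $V=\{1,\dots,N\}^d$, so that $n=N^d$. Two points are neighbours if their difference lies in a fixed symmetric subset of $\{-1,0,1\}^d\setminus\{0\}$ containing the unit vectors. In the plane an interior pixel therefore has four, six or eight neighbours. Six neighbours give the triangular lattice, which corresponds to hexagonal pixels.

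**Theorem 1** *Fix $A,\beta,\kappa$ and the type of grid, and let*

$$\rho_N=\begin{cases}(\log n/n)^{\beta/(2\beta+d)}&\text{if } d=1,\text{ or } d=2\text{ with four neighbours},\\[2pt] (\log N/N)^{3\beta/(4\beta+3)}&\text{if } d=2\text{ with six neighbours},\\[2pt] 1&\text{if } d=2\text{ with eight neighbours, or } d\ge3.\end{cases}$$

*There are constants $c,C>0$, independent of $N$, such that:*

1. *The infimum of $R(T,c\rho_N)$ over all conservative smoothers tends to $1$ as $N\to\infty$.*
2. *The conservative smoother $T_\lambda$ of Section 2.2 satisfies $R(T_\lambda,C\rho_N)\le C/n$ for all integers $1\le\lambda\le N^{2\beta/(2\beta+d)}$. In particular $T_1$ attains the rate without knowledge of $A$, $\beta$ or $\kappa$.*

The first rate is the classical one for unrestricted estimators (Stone, 1982). For a Lipschitz image in the plane the three cases give $N^{-1/2}$, $N^{-3/7}$ and $1$, apart from logarithms. They correspond to a site percolation threshold above, at and below $1/2$.

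The mechanism is that positive errors can form a bridge across a valley of $f$, and a conservative smoother must then keep some bridge across that valley. Accordingly the lower bounds concern the uniform norm, which controls the heights of peaks and the depths of valleys. We claim no lower bound for integrated losses, or for smoothers tailored to a single known error distribution.

The closest statistical work is that of Arias-Castro and Grimmett (2013), who sharpen results of Davies, Langovoy and Wittich. They study particular tests for detecting a cluster, based on the components of thresholded data, and relate their power near criticality to the correlation length exponent. The value $3/7$ also arises as the relative width of the front in gradient percolation (Nolin, 2008a). Theorem 1 differs in giving lower bounds for every smoother with properties (3) and (4), together with matching upper bounds.

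## 2 Robust smoothing without new extremes

We repeatedly use the following observation, valid for any non-empty $P\subset V$:

$$\text{if }\max_Py>y(x')\text{ for all }x'\in\partial P,\text{ then }P\text{ contains a local maximum of }y. \tag{6}$$

To see it, take the component of $\{y=\max_Py\}$ through a maximizer in $P$. In particular, if $k_+(y)=1$ then every non-empty set $\{y\ge\tau\}$ is connected.

### 2.1 Levelings

Let $g\in\mathbb R^V$ be a preliminary fit, called the marker. Define

$$g^+(x)=\max\ \min\{y(x_0),\dots,y(x_{m-1}),g(x_m)\},$$
$$g^-(x)=\min\ \max\{y(x_0),\dots,y(x_{m-1}),g(x_m)\}.$$

The outer operations run over all paths $x=x_0\sim x_1\sim\dots\sim x_m$ with $m\ge0$, repetitions being allowed. The choice $m=0$ shows that $g^-\le g\le g^+$. Put

$$\Lambda(y,g)=\operatorname{med}(g^-,y,g^+).$$

This is a leveling in the sense of Meyer (2004). It can be computed by two runs of the bottleneck version of Dijkstra's algorithm. The next lemma is known in mathematical morphology, and we include its short proof.

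**Lemma 1** *The function $z=\Lambda(y,g)$ is non-decreasing in $(y,g)$ and lies pointwise between $y$ and $g$. For neighbours $x,x'$,*

$$z(x)>z(x')\ \Longrightarrow\ y(x)\ge z(x)\ \text{ and }\ y(x')\le z(x'). \tag{7}$$

*Moreover $k_\pm(z)\le k_\pm(y)$, whatever the marker.*

*Proof* The first two assertions follow from the definition, as does the symmetry $\Lambda(-y,-g)=-\Lambda(y,g)$.

Prefixing $x$ to a path from $x'$ gives $g^-(x)\le\max\{y(x),g^-(x')\}$. If $z(x)>y(x)$, then $z(x)=g^-(x)$, and so $z(x)\le g^-(x')\le z(x')$. This proves the first conclusion in (7). The second follows by symmetry.

Let $P\ne V$ be a local maximum of $z$ with value $\tau$. By (7), $y\ge\tau$ somewhere in $P$ and $y<\tau$ on $\partial P$. By (6), $P$ contains a local maximum of $y$, and this is trivially true for $P=V$ as well. Distinct local maxima are disjoint, so $k_+(z)\le k_+(y)$. Minima are treated by symmetry. ∎

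### 2.2 A marker from signs on many scales

Let $t=\sqrt{6\log n}$ and $q(m)=\lfloor(m-t\sqrt m)/2\rfloor$. For a ball $B$ with $m$ points, let $L_B$ and $U_B$ be the $q(m)$-th smallest and the $q(m)$-th largest observation in $B$. If $q(m)<1$, put $L_B=-\infty$ and $U_B=\infty$. Up to rounding and ties, $[L_B,U_B]$ consists of the constants whose residual signs on $B$ have a sum of absolute value at most $t\sqrt m$. This is the type of sign criterion used by Kovac (2003).

Fix an integer $\lambda\ge1$ and radii $r_j=2^j\lambda$, $0\le j\le J$, where $J$ is the first index with $r_J\ge n$. To define $g(x)$, start with the lower median of all observations. Project it successively onto the intervals $[L_B,U_B]$ for

$$B=B(x,r_J),\ B(x,r_{J-1}),\ \dots,\ B(x,r_0).$$

This is a variant of the interval intersection rule of Goldenshluger and Nemirovski (1997), arranged so that it preserves order. Our smoother is

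$$T_\lambda y=\Lambda(y,g).$$

By Lemma 1 it is conservative. Since it is built from order statistics, it also commutes with increasing transformations of the data.

**Lemma 2** *Let $f\in\mathcal F$ and assume (5). With probability at least $1-6/n$, we have*

$$|g(x)-f(x)|\le\omega(r_j)+s,\qquad s=\frac{2t}{\kappa\sqrt{|B(x,r_j)|}},$$

*for all $x$ and $j$ for which $s\le1$.*

*Proof* In each ball $B=B(x,r_j)$, of size $m$, count the errors that are positive and those that are negative. If $s\le1$, count also those that are at least $s$ and those that are at most $-s$. By Hoeffding's inequality, a count exceeds its mean by $t\sqrt m/2$ or more with probability at most $n^{-3}$. There are at most $4n(2+\log_2n)\le6n^2$ counts. Suppose that no such excess occurs.

Then every ball contains at least $q(m)$ non-positive and at least $q(m)$ non-negative errors. Hence

$$L_B\le f(x)+\omega(r_j),\qquad U_B\ge f(x)-\omega(r_j). \tag{8}$$

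If $s\le1$, each of the last two counts is less than

$$m/2-\kappa sm+t\sqrt m/2=m/2-3t\sqrt m/2\le q(m).$$

So $[L_B,U_B]$ lies in the interval $I$ with centre $f(x)$ and half-width $\omega(r_j)+s$, and the value after projection at radius $r_j$ belongs to $I$. By (8), the intervals at all smaller radii meet $I$. Projections onto them therefore map $I$ into itself. ∎

On a grid, $|B(x,r)|\ge(r/d)^d$ for $r\le N$. If $\lambda\le N^{2\beta/(2\beta+d)}$ and $N$ is large, some $r_j$ is within a factor of two of $(N^{2\beta}\log n)^{1/(2\beta+d)}$. Lemma 2 then gives

$$\mathbb P\big(\|g-f\|>C(\log n/n)^{\beta/(2\beta+d)}\big)\le6/n. \tag{9}$$

### 2.3 Patches of outliers

The parameter $\lambda$ governs local breakdown, as it does for the robust taut string. Let $\tilde y$ arise from $y$ by arbitrary changes on a set $S$, and fix a vertex $x$. If $x\notin S$, put $K=\{x\}$. Otherwise let $K$ consist of the component of $S$ containing $x$ together with its neighbours. Let $W$ be the union of the balls $B(x',\lambda)$ with $x'\in K$.

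**Theorem 2**

1. *If each of these balls $B$ contains fewer than $q(|B|)$ points of $S$, then*
$$\min_{W\setminus S}y\le T_\lambda\tilde y(x)\le\max_{W\setminus S}y.$$
2. *If $x\in S$ and $B=B(x,\lambda)$ contains fewer than $q(|B|)$ points outside $S$, then $T_\lambda\tilde y(x)$ can be made arbitrarily large.*

*Proof* Let $g$ be the marker computed from $\tilde y$. The last projection ensures that $g(x')\in[L_B,U_B]$ for $B=B(x',\lambda)$.

In the first case this gives $g\le\max_{W\setminus S}y$ on $K$. Every path from $x$ either ends in $K$ or has a non-terminal vertex in $K\setminus S$. Thus $T_\lambda\tilde y(x)\le g^+(x)\le\max_{W\setminus S}y$. The lower bound is proved in the same way.

In the second case let all altered values tend to infinity. Then so do $L_B$, $g(x)$ and $\tilde y(x)$, and Lemma 1 applies. ∎

For balls of $m$ points, the proportions of outliers in both statements are $1/2+O(\sqrt{\log n/m})$.

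### 2.4 The modality of the regression function

Property (4) compares the fit with the data. A further conservative step gives a comparison with $f$. For $h>0$ put

$$z'=\Lambda(z,z-2h),\qquad \Gamma_hz=\Lambda(z',z'+4h).$$

These are the usual morphological operations for removing shallow extremes (Vincent, 1993). The following result is a version of the stability argument for persistence (Cohen-Steiner, Edelsbrunner and Harer, 2007).

**Theorem 3** *The map $\Gamma_h$ is conservative. If $\|z-f\|\le h$, then $k_\pm(\Gamma_hz)\le k_\pm(f)$ and $\|\Gamma_hz-f\|\le5h$.*

*Proof* Lemma 1 gives the first assertion. It also gives $-3h\le z'-f\le h$ and $-3h\le\Gamma_hz-f\le5h$.

Let $P$ be a local maximum of $z'$ with value $\tau$. By (7), $z<\tau$ on $\partial P$. By the definition of $\Lambda$, there is a path from a point of $P$ on which $z\ge\tau$ and whose last vertex $v$ has $z(v)\ge\tau+2h$. The path cannot meet $\partial P$, so $v\in P$. The values of $z-f$ lie in an interval of length $2h$, so $f(v)>f(x')$ for all $x'\in\partial P$. By (6), $k_+(z')\le k_+(f)$.

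The values of $z'-f$ lie in an interval of length $4h$. The same argument for minima therefore gives $k_-(\Gamma_hz)\le k_-(f)$. Finally $k_+(\Gamma_hz)\le k_+(z')$ by Lemma 1. ∎

Take $h=C\rho_N$ as in Theorem 1. With probability at least $1-C/n$, the fit $\Gamma_hT_\lambda y$ then has error at most $5C\rho_N$ and no more maxima or minima than $f$. This last step does require values for $A$, $\beta$ and $\kappa$.

## 3 Modality and percolation

### 3.1 Bounds on a general graph

Since $\omega$ is increasing and subadditive, $\mathcal F$ contains $\omega(\operatorname{dist}(\cdot,Z))$ for every non-empty $Z\subset V$. It is also closed under change of sign, addition of constants and truncation.

Because (5) permits zero noise,

$$R(T,\delta)<1\ \Longrightarrow\ \|Tf-f\|\le\delta\ \text{ for all }f\in\mathcal F. \tag{10}$$

The next lemma shows that a conservative smoother with this accuracy has to keep a bridge. Noisy data have many local maxima, so (4) is of no direct use. The idea is to apply it to a unimodal function lying below the data.

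**Lemma 3** *Let $T$ be conservative, with $\|Tf-f\|\le\delta$ for all $f\in\mathcal F$. Suppose that $y\ge-M$, where $0<M\le\omega(r)$, and that $B(v,r)$ and $B(v',r)$ lie in one component of $\{y\ge0\}$. Then $v$ and $v'$ are joined by a path on which $Ty\ge-\delta$.*

*Proof* Let $y_0$ be $0$ on that component and $-M$ elsewhere, so that $k_+(y_0)=1$. The function

$$f_0=-\min\{M,\ \omega(\operatorname{dist}(\cdot,\{v,v'\}))\}$$

belongs to $\mathcal F$, vanishes at $v$ and $v'$, and satisfies $f_0\le y_0\le y$. By (3), $Ty_0\ge Tf_0\ge-\delta$ at $v$ and $v'$. By (4), $k_+(Ty_0)=1$, so $\{Ty_0\ge-\delta\}$ is connected. Finally $Ty\ge Ty_0$. ∎

In site percolation with parameter $p$, each vertex is independently open with probability $p$. We use Harris' inequality: under a product measure, increasing events are positively correlated, and so are decreasing events (Grimmett, 1999).

Let $\Pi(\delta,r)$ be the probability, for $p=\frac12-\kappa\min(\delta,1)$, that the graph contains an open path whose ends are at distance at least $r$.

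**Theorem 4** *Let $r\ge1$ be an integer and $\delta>0$.*

1. *If $\omega(r)\le\delta$, then for $f\in\mathcal F$, errors satisfying (5) and any marker $g$ depending on the data,*
$$\mathbb P(\|\Lambda(y,g)-f\|>2\delta)\le\mathbb P(\|g-f\|>\delta)+2\,\Pi(\delta,r).$$
2. *Suppose that every ball can be covered by $\Delta$ balls of half its radius. If $\delta\le1/3$ and $\omega(r)\ge6\delta$, then every conservative smoother satisfies*
$$R(T,\delta)\ge1-\big(1-\Pi(3\delta,6r)\big)^{1/\Delta^5}.$$

Thus the same percolation probability, with arguments changed by constant factors, bounds the cost of being conservative from both sides.

*Proof* 1. Suppose that $\|g-f\|\le\delta$ and $\Lambda(y,g)(x)>f(x)+2\delta$. Then $g^+(x)>f(x)+2\delta$. So there is a path from $x$ on which $y>f(x)+2\delta$ before the last vertex, while $g>f(x)+2\delta$ at the last vertex.

On $B(x,r)$ we have $f\le f(x)+\delta$ and $g\le f(x)+2\delta$. Hence the last vertex lies outside this ball, and $\varepsilon>\delta$ along the path up to its first vertex at distance $r$ from $x$. By (5), the probability that such a path exists anywhere is at most $\Pi(\delta,r)$. Negative deviations are symmetric.

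2. We may assume that $\Pi=\Pi(3\delta,6r)>0$ and $R(T,\delta)<1$. Choose a maximal set $X$ of vertices with pairwise distances greater than $r$. A ball of radius $10r$ is covered by $\Delta^5$ balls of radius $r/2$, so it contains at most $\Delta^5$ points of $X$. Greedy colouring splits $X$ into at most $\Delta^5$ classes $X_i$, within each of which all distances exceed $10r$.

Consider percolation with $p=\frac12-3\kappa\delta$. Let $E_i$ be the event that, for some $x\in X_i$, an open path leads from $B(x,r)$ to a vertex at distance $5r$ from $x$. Every vertex is within distance $r$ of $X$, so $\mathbb P(\bigcup_iE_i)\ge\Pi$. Harris' inequality gives $\prod_i(1-\mathbb P(E_i))\le1-\Pi$. Fix $i$ with

$$\mathbb P(E_i)\ge1-(1-\Pi)^{1/\Delta^5}.$$

Now put

$$Z=\{x:\operatorname{dist}(x,X_i)=3r\},\qquad f=\min\{0,\ \omega(\operatorname{dist}(\cdot,Z))-3\delta\}.$$

Let the $\eta(x)$ be independent and uniform on $[-1/(2\kappa),1/(2\kappa)]$, and let $\varepsilon(x)$ be the projection of $\eta(x)$ onto $[f(x),-f(x)]$. Then (5) holds and $-6\delta\le y\le0$. Call $x$ open if $\eta(x)\ge3\delta$, which has probability $p$. We have $y(x)=0$ whenever $x$ is open or $\operatorname{dist}(x,Z)\ge r$.

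On $E_i$ there is an open path from a vertex $v$ with $\operatorname{dist}(v,X_i)\le r$ to a vertex $v'$ with $\operatorname{dist}(v',X_i)=5r$. Both are at distance at least $2r$ from $Z$, so $y=0$ on $B(v,r)$ and on $B(v',r)$. By (10), Lemma 3 applies with $M=6\delta$ and gives a path from $v$ to $v'$ on which $Ty\ge-\delta$. This path meets $Z$, where $f=-3\delta$. Hence $\|Ty-f\|\ge2\delta$ on $E_i$. ∎

The construction has a direct meaning for modality. Suppose that $T$ also commutes with increasing bijections of $\mathbb R$. Then a fit can take only values that occur in its data. In the application of Lemma 3 above we get $Ty_0=0$ along the path, while $Ty\le0$ everywhere. So $v$ and $v'$ lie in a single local maximum of the fit, although they lie in different local maxima of $f$, separated by a valley of depth $3\delta$.

### 3.2 The upper bounds on grids

We need the following results about site percolation on the infinite lattices, with critical probability $p_c$.

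**(P1)** On the line $p_c=1$. In the plane with four neighbours $p_c>1/2$ (Higuchi, 1982). The values for four and eight neighbours sum to one (Russo, 1981). On $\mathbb Z^3$ we have $p_c<1/2$ (Campanino and Russo, 1985), and hence the same holds for all our lattices with $d\ge3$. For $p<p_c$, the probability of an open path from a given vertex to distance $r$ decays exponentially in $r$ (Menshikov, 1986; Aizenman and Barsky, 1987). For $p>p_c$ an infinite open cluster exists almost surely.

For the triangular lattice there are constants $c_0,C_0>0$ with the following two properties. Here $0<u\le1/4$, $\xi=u^{-4/3}$, and the rectangle is any translate of $[0,m]\times[0,2m]$ or $[0,2m]\times[0,m]$.

**(P2)** For $p=\frac12-u$, the rectangle has an open crossing in the short direction with probability at most $C_0e^{-c_0m/\xi}$. By self-duality, for $p=\frac12+u$ it has an open crossing in the long direction with probability at least $1-C_0e^{-c_0m/\xi}$.

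**(P3)** The rectangle has an open crossing in the long direction with probability at least $c_0$ if $p\ge\frac12$, and also if $p\ge\frac12-u$ and $m\le c_0\xi$.

With the characteristic length in place of $\xi$, these estimates are in Nolin (2008b, Sections 3.2 and 7.4). The exponent $4/3$ is due to Kesten (1987) and Smirnov and Werner (2001). That the characteristic length is within constant factors of $u^{-4/3}$ follows from Du, Gao, Li and Zhuang (2022, Theorem 1.3 and the subsequent discussion).

*Proof of Theorem 1, part 2* By enlarging $C$ we may assume that $N$ is large. In all three cases $(\log n/n)^{\beta/(2\beta+d)}=O(\rho_N)$. By (9) and Theorem 4, it suffices to take $\delta=C'\rho_N$ with $C'$ large and to find $r$ with $\omega(r)\le\delta$ and $\Pi(\delta,r)\le1/n$.

If $p_c>1/2$, let $r$ be a large multiple of $\lceil\log n\rceil$. Exponential decay at $p=1/2$ and a union bound give $\Pi(\delta,r)\le1/n$, while $\omega(r)=o(\rho_N)$.

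On the triangular lattice take $r=\lfloor N(\delta/A)^{1/\beta}\rfloor$ and $m=\lfloor r/2\rfloor$. A path from $x$ to distance $r$ reaches the boundary of the square $x+[-m,m]^2$. It therefore crosses one of the four halves of this square in the short direction. By (P2),

$$\Pi(\delta,r)\le4nC_0\exp\{-c_0m(\kappa\delta)^{4/3}\}.$$

This is at most $1/n$ for large $C'$, because

$$N\rho_N^{1/\beta+4/3}=\log N. \tag{11}$$

In the remaining case take $r=dN$, which exceeds the diameter of the grid. ∎

### 3.3 The lower bounds on grids

*Proof of Theorem 1, part 1* Put $\delta=c\rho_N$, where $c$ will be chosen small.

*The case $p_c>1/2$.* Here the classical argument applies to all estimators. Gaussian errors with a sufficiently small fixed variance $\sigma^2$ satisfy (5). Let $r=\lceil N(3\delta/A)^{1/\beta}\rceil$. For large $N$ the grid contains $Q\ge n^{1/4}$ disjoint cubes of radius $r$, with centres $x_j$. Put $f_j=(3\delta-\omega(\operatorname{dist}(\cdot,x_j)))_+$.

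A fit with error at most $\delta$ identifies $j$. Under the uniform prior on $j$, the best rule selects the largest of $Q$ independent normal variables with variance one. All have mean zero except one, whose mean $\mu$ satisfies

$$\mu^2\le9\delta^2(2r+1)^d/\sigma^2\le\log Q$$

for small $c$. The probability of a correct selection therefore tends to zero.

*A common construction for the other cases.* We show that one fixed noise distribution, together with zero noise, suffices. Let $b=\min(1,A/20)$ and let all errors be uniform on $[-b,b]$, so that (5) holds. Assume $3\delta\le b$. For a set $Z$ to be chosen, put

$$f=\min\{b,\ \omega(\operatorname{dist}(\cdot,Z))-3\delta\},\qquad u=\frac{3\delta}{2b}.$$

Call $x$ open if $y(x)\ge0$. These events are independent, with probabilities

$$\frac12+\frac{f(x)}{2b}\ge\frac12-u. \tag{12}$$

We have $y\ge-2b$ and $\omega(N/10)\ge2b$. Every vertex at distance at least $N/10$ from $Z$ has $f=b$ and is therefore open.

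It suffices to find $Z$ and vertices $v,v'$ such that

- every path from $v$ to $v'$ meets $Z$, and
- with probability tending to one, $B(v,N/10)$ and $B(v',N/10)$ lie in one open cluster.

Indeed, let $T$ be conservative with $R(T,\delta)<1$. On the event just described, (10) and Lemma 3 with $M=2b$ give a point of $Z$ at which $Ty-f\ge2\delta$. The event does not depend on $T$.

*The case $p_c<1/2$.* Choose $c$ so small that $\frac12-u>p_c$. Let $v$ be a central vertex, $v'$ a corner, and $Z=\{x:|x-v|_\infty=\lfloor N/4\rfloor\}$. For large $N$, the cube $\{|x-v|_\infty\le N/8\}$ and the shell $\{x\in V:|x-v|_\infty\ge3N/8\}$ are both open and connected, and they contain the respective balls.

In percolation with parameter $\frac12-u$, the cube meets an infinite cluster with probability tending to one. When it does, an open path inside $V$ joins the cube to the shell. By (12), such a path is at least as likely for our open vertices.

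*The triangular lattice.* Let $Z$ be the column with first coordinate $\lfloor N/2\rfloor$, and take $v=(1,1)$ and $v'=(N,1)$. For large $N$ the left and right quarters of the grid are open and contain the two balls. We need an open crossing of $V$ from left to right.

Shift coordinates so that $Z$ is column $0$, and put

$$\theta=\frac{4\beta}{4\beta+3},\qquad \xi=u^{-4/3},\qquad \ell=\lfloor c_0\xi\rfloor,\qquad w=\lceil N(6\delta/A)^{1/\beta}\rceil .$$

Both $\ell$ and $w$ are of order $N^{\theta+o(1)}$. By (11), for large $N$,

$$w/\ell\le C_1c^{1/\beta+4/3}\log N, \tag{13}$$

where $C_1$ does not depend on $c$. In the columns with $|x_1|\ge w$ we have $f\ge3\delta$, so vertices there are open with probability at least $\frac12+u$.

We use the standard gluing estimate. Suppose that, for a given $p$, rectangles with sides $m$ and $2m$ are crossed in the long direction with probability at least $\pi$. Then a rectangle of height $m$ and length at most $km$, with $k$ an integer, is crossed horizontally with probability at least $\pi^{2k}$. This follows from Harris' inequality, applied to horizontal crossings of overlapping rectangles and vertical crossings of their overlaps.

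Let $\ell_j=2^j\ell$, and let $H=\ell_{j_*}$ be the first of these numbers that is at least $N^{(1+\theta)/2}$. Consider a band of rows, numbered $0,\dots,H$, and require the following open crossings:

(a) a horizontal crossing of $[-w-\ell,w+\ell]\times[0,\ell]$;

(b) for each $0\le j<j_*$, a vertical crossing of $[w,w+\ell_j]\times[0,2\ell_j]$ and a horizontal crossing of $[w,w+2\ell_j]\times[0,\ell_j]$;

(c) a horizontal crossing of the band from column $w$ to the right edge of $V$.

Require also the crossings corresponding to (b) and (c) on the left of $Z$. All the rectangles lie in $V$ for large $N$, since $w+H=o(N)$.

By planarity, the vertical crossing with index $j$ meets the horizontal crossings with indices $j$ and $j+1$, where (c) is given the index $j_*$. The first vertical crossing also meets (a). Together the crossings therefore connect the left and right edges of $V$.

We now bound their probabilities. By (P3), gluing and (13), event (a) has probability at least

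$$c_0^{\,4w/\ell+6}\ge c_0^6\,N^{-(1-\theta)/4},$$

provided that $c$ is small enough. By (P2) and (P3), each crossing in (b) has probability at least

$$\max\{c_0,\ 1-C_0\exp(-c_0^22^{j-1})\}.$$

The product of these numbers over all $j\ge0$ is positive. By (P2) and gluing, event (c) has probability at least $1-2NC_0e^{-c_0H/\xi}$, which tends to one.

Harris' inequality now shows that the band is crossed with probability at least $c_1N^{-(1-\theta)/4}$, for some $c_1>0$. For large $N$ the grid contains at least $N^{(1-\theta)/2}/4$ disjoint bands, and these are independent. With probability tending to one, at least one of them is crossed. ∎

Of property (4), these proofs use only that data with one local maximum receive a fit with one local maximum.

The lower bounds of Theorem 1 also hold if (3) and (4) are replaced by the single requirement that peaks are never split. By this we mean that, for every $\tau$, two points of $\{Ty\ge\tau\}$ which are joined within $\{y\ge\tau\}$ are also joined within $\{Ty\ge\tau\}$. Indeed, in the common construction $f(v)=f(v')=b$, so a fit with error at most $\delta$ is non-negative at both points. When they lie in one open cluster, the fit is then non-negative somewhere on $Z$, where $f=-3\delta$. This is a contradiction.
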